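# The Expressive Limits of Multi-Pass Quantum Protocols for State-Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum streaming algorithm can carry superpositions from one pass to the next, which defeats the arguments that turn classical multi-pass algorithms into sketches. We characterize these algorithms for all problems whose answer depends on the product $x$ of a stream of elements of a finite group. Every $P$-pass, $s$-qubit algorithm for streams of length $\mathrm{poly}(P,s)$ can be replaced by $P$ layers. Each layer evaluates at $x$ a unitary representation whose distinct irreducible constituents have total dimension $2^{O(Ps)}$. For Abelian groups, the layers are diagonal recurrences. The argument extends to arbitrary interactive protocols on a ring. For powers of a non-Abelian group, it gives a query-to-communication lifting theorem for bounded-error quantum computation with polynomially many players. This theorem covers every partial function and relation, with at most a quadratic loss.

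## 1 Introduction

One way to understand a model of computation is to show that all of its algorithms have a simple form. Two such results are central to classical streaming and communication. Streaming algorithms that tolerate deletions can be replaced by linear sketches. Protocols for suitably composed functions can be replaced by decision trees, a result known as lifting. In both cases, interaction is handled by fixing the messages sent so far. A quantum message cannot be fixed in this way, since later messages may interfere with it. To our knowledge, neither result has had a counterpart for interactive bounded-error quantum computation.

State-tracking gives a common setting for the two questions. The input is a sequence of group elements, and the answer depends only on their product. For $\mathbb Z_q^n$, this describes $n$ counters under modular updates. For $S_3^n$, it describes $n$ three-element arrays undergoing swaps.

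Shakerinava et al. (2026) characterized the groups that diagonal state-space models can track. Their main device is to pad the input with words that multiply to the identity. Padding preserves the answer and erases every contracting coordinate, so that only neutral rotations remain. They then peel off the layers one at a time.

We apply this device to the Fourier modes of a quantum protocol. Under random padding, all but a few representations contract. Repeatedly peeling off the part of the state carried by these few gives a purification that is sparse up to exponentially small error. This accuracy survives interference between passes, and it lets us replace each pass by one application of a small representation.

The two answers follow from the structure of small representations. Those of an Abelian group are diagonal, which gives sketches. An irreducible representation of $H^n$ of small dimension can be non-commutative on only a few coordinates, which gives queries. Our lifting theorem needs many players, and we do not resolve the two-party question.

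## 2 Background

### 2.1 Groups and State-Tracking

Throughout, $G$ is a finite group with identity $e$, averages over $G$ are uniform, and $\log$ has base two. The input consists of tokens $g_1,\dots,g_T\in G$ with product $x=g_T\cdots g_1$. A *state-tracking problem* specifies a set of valid answers for each $x$. Promise problems and relations are included.

For a set $S$ of inequivalent irreducible unitary representations, let $\dim S=\sum_{\pi\in S}d_\pi$, where $d_\pi$ is the dimension of $\pi$. Functions from $G$ to a Hilbert space carry the norm $\|F\|_2^2=\mathbb E_y\|F(y)\|^2$. An *$S$-function* is a sum of functions $y\mapsto\pi(y)_{ij}\,u$, with $\pi\in S$ and $u$ a fixed vector. We write $F_S$ for the orthogonal projection of $F$ onto the $S$-functions.

### 2.2 Protocols and Layers

**Definition 1 (Ring protocol).** A referee and players $1,\dots,T$ sit on a cycle in this order. Player $t$ knows $g_t$. Everyone has an arbitrarily large finite quantum register, initially $|0\rangle$.

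A protocol is a fixed sequence of steps. In each step, one party either applies a unitary to its register, which may depend on its token, or passes a qubit to a neighbor. The referee finally measures its register. The *load* is the largest number of qubits that cross any one link.

In a *$P$-pass protocol with space $s\ge1$*, an $s$-qubit message travels $P$ times from the referee through players $1,\dots,T$ and on to the referee. Players act only while holding it, and the load is $Ps$. Every $P$-pass, $s$-qubit streaming algorithm is such a protocol, even if its updates are arbitrary position-dependent channels. Its discarded qubits stay with the players.

**Definition 2 (Layered algorithm).** A layered algorithm of *depth* $P$ measures the state
$$U_PR_P(x)\cdots U_1R_1(x)|\psi_0\rangle,$$
where the $U_p$ are fixed unitaries and the $R_p$ are unitary representations of $G$. Its *width* is $\max_p\log\dim S_p$, where $S_p$ is the set of irreducible constituents of $R_p$. A *two-way* algorithm may also use layers $R_p(x)^{-1}$.

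**Example 1.** If $G$ is Abelian, a layer of width $w$ is, in a suitable basis, the recurrence $h_t=A(g_t)h_{t-1}$. The matrix $A$ is diagonal, with at most $2^w$ distinct characters as entries. For $G=\mathbb Z_q^n$, the layer writes linear forms in $x$ into phases.

### 2.3 Query Algorithms

A query to $b\in\{0,1\}^n$ is the map $|i\rangle\mapsto(-1)^{b_i}|i\rangle$, where $0\le i\le n$ and $b_0=0$. A *round* is a set of queries made in parallel. We write $Q_\delta(f)$ for the number of quantum queries needed to solve $f$ with error $\delta$, and put $Q=Q_{1/3}$.

## 3 Related Work

Shakerinava et al. (2026) prove that a finite-precision diagonal model with $k$ layers tracks exactly the finite groups of derived length at most $k$. Our use of identity padding to separate contracting from neutral dynamics comes from their Lemmas 1 and 4. Their transitions are diagonal by assumption. Ours are arbitrary quantum operations, and diagonality in the Abelian case is a conclusion.

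Li, Nguyen and Woodruff (2014) use zero-sum padding to convert classical turnstile algorithms into linear sketches. Ai et al. (2016) extend this to several passes. Both works require extremely long streams. Hosseini, Lovett and Yaroslavtsev (2019) use Fourier analysis to obtain polynomial length for one pass with modular updates, and Jiang, Liu and Yu (2026) treat integer updates. All of these results concern classical memory and Abelian groups.

On the quantum side, particular sketches have been effective. Examples include the pair sketch of Kallaugher, Parekh and Voronova (2024) and the accumulated phases of Zhao et al. (2026). Hamoudi and Magniez (2019) run linear sketches coherently over many passes to improve on the classical tradeoff for frequency moments. These are constructions, and they leave open what other multi-pass algorithms can do.

Buhrman, Cleve and Wigderson (1998) turn quantum query algorithms into protocols. Converses are known for deterministic computation (Raz and McKenzie, 1999) and randomized computation (Göös, Pitassi and Watson, 2017). Against quantum protocols, Sherstov (2011) lifts approximate degree. Anshu, Ben-David and Kundu (2021) study the quantum lifting problem through weaker adversary bounds. These measures do not capture $Q(f)$. In particular, degree can be exponentially smaller for partial functions (Ambainis and Belovs, 2023).

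The closest technical precedent is due to Lee, Raghavendra and Steurer (2015), who use entropy to approximate positive matrix-valued functions by low-degree squares. Interaction requires exponentially small error, which we obtain by iterating along the stream.

This leaves two questions: (1) whether multi-pass quantum algorithms reduce to sketches, and (2) whether quantum query complexity itself lifts to interactive communication. We answer the first for all finite groups and the second for ring protocols.

## 4 Theoretical Results

### 4.1 A Single Segment

Consider consecutive players whose tokens multiply to $y$. We generate their tokens by following $y$ with the random identity word $(z_N\cdots z_1)^{-1},z_1,\dots,z_N$ and merging the first two tokens. The following object describes what these players do.

A *chain* of length $N$ and dimension $d$ consists of positive semidefinite $d\times d$ matrices $\rho_0(y)$ and completely positive maps $\Phi_{t,z}$, for $1\le t\le N$ and $y,z\in G$. It evolves by
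$$\rho_t(y)=\mathbb E_z\,\Phi_{t,z}\big(\rho_{t-1}(z^{-1}y)\big).\tag{1}$$
The chain is *bounded* if $\operatorname{tr}\rho_0(y)\le d$ and every composition of consecutive maps multiplies the trace of a positive matrix by at most $d$.

A *purification* of $\rho$ is a matrix $V$ with $VV^\dagger=\rho$. We give it the Frobenius norm and also regard it as a bipartite vector.

> **Theorem 1.** Let $k\ge\log(d+1)$ be an integer. For every bounded chain of dimension $d$ and length $N=3k^3$, there are a set $S$ and purifications $V(y)$ of $\rho_N(y)$ such that
> $$\dim S\le64k^4d^5,\qquad\|V-V_S\|_2^2\le24k^3d^3\,2^{-k}.$$

It would not suffice to show that $\rho_N$ is sparse, because taking a square root can destroy sparsity. We must construct the factor $V$ itself.

The proof works with normalized chains. Call a chain *$\kappa$-balanced* if it satisfies three conditions:

- each average $\mathbb E_z\Phi_{t,z}$ preserves trace;
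- each $\Phi_{t,z}$ multiplies the trace of a positive matrix by at most $\kappa$;
- $\operatorname{tr}\rho_t(y)\le\kappa$ for all $t$ and $y$.

Its *mass* $\mu=\mathbb E_y\operatorname{tr}\rho_t(y)$ is independent of $t$.

**Notation.** Put $\sigma_t=\mathbb E_y\rho_t(y)$, with inverses taken on the support. Let $\mathcal H_t$ be the space of operators on this support, with norm $\|\sigma_t^{1/2}X\|_F$. Define
$$\Lambda_{t,z}(X)=\sigma_t^{-1/2}\Phi_{t,z}\big(\sigma_{t-1}^{1/2}X\sigma_{t-1}^{1/2}\big)\sigma_t^{-1/2},\qquad A_{t,\pi}=\mathbb E_z\,\overline{\pi(z)}\otimes\Lambda_{t,z}.$$
Here $\Lambda_{t,z}$ maps $\mathcal H_{t-1}$ to $\mathcal H_t$. The operator $A_{t,\pi}$ plays the role of one diagonal transition coefficient. Our first lemma says that few of these coefficients can avoid contracting.

> **Lemma 1.** In a $\kappa$-balanced chain of dimension $d$, every step satisfies $\sum_\pi d_\pi\|A_{t,\pi}\|^2\le\kappa d^2$.

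See Appendix B.1.

Next we need a factorization that can be carried along the chain. Let $\varphi_\lambda(u)=u/(u+\lambda)$, so that $\int_0^\infty\varphi_\lambda(u)^2\,d\lambda=u$ for $u\ge0$. Transporting these factors loses no more than a drop in entropy.

> **Lemma 2.** Let $\Lambda$ be a unital completely positive map between finite-dimensional $C^*$-algebras, and let $L\ge0$. Then
> $$0\le\Lambda(L)-\int_0^\infty\Lambda(\varphi_\lambda(L))^2\,d\lambda\le\Lambda(L\ln L)-\Lambda(L)\ln\Lambda(L).$$

See Appendix B.2.

Some stretch of the chain has a small entropy drop. On that stretch, the two lemmas let us peel off half of the mass.

> **Lemma 3.** Consider a $\kappa$-balanced chain of length $3k^2$, dimension $d\le2^k$ and mass $\mu\ge\kappa2^{-k}$. Its final matrices can be written as $V(y)V(y)^\dagger+\rho'(y)$, where $\rho'\ge0$ has mass at most $\mu/2$. Moreover, $\|V-V_S\|_2^2\le2^{-k}\mu$ for some $S$ with $\dim S\le2\kappa d^2$.

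Appendix B.3 proves this lemma, and Appendix B.4 iterates it to obtain Theorem 1.

### 4.2 Multi-Pass Protocols

An algorithm *$\varepsilon$-simulates* a protocol if, for every $x\in G$, its output is within total variation distance $\varepsilon$ of the protocol's output on a uniformly random sequence with product $x$. A protocol with error $\delta$ then gives an algorithm with error $\delta+\varepsilon$ on every $x$.

> **Theorem 2.** There is an absolute constant $c$ such that the following holds for every finite group. Let $C\ge1$, $0<\varepsilon<1$ and $k=\lceil c(C+\log(1/\varepsilon))\rceil$.
>
> **(a)** A $P$-pass protocol of load $C=Ps$ with $T\ge4(P+1)k^3$ is $\varepsilon$-simulated by a layered algorithm of depth $P$ and width $O(C+\log k)$.
>
> **(b)** Any ring protocol of load $C$ with $T\ge8k^3$ is $\varepsilon$-simulated by a two-way layered algorithm of depth at most $2C+1$ and width $O(C+\log k)$.
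>
> **(c)** Conversely, for every $T$, a layered algorithm of depth $P$ and width $w\ge1$ is implemented exactly by a $P$-pass protocol with space $\lceil w\rceil$. It is also implemented exactly by a $P$-pass streaming algorithm with $\lceil2Pw\rceil$ qubits.

None of the bounds depends on $|G|$. Public coins can be handled by applying the theorem to each value of the coins.

For $G=\mathbb Z_q^n$, a token consists of $n$ coordinate updates. Thus, at fixed accuracy, a $P$-pass, $s$-qubit algorithm that is correct on $O(nP^4s^3)$ modular updates can be replaced by $P$ diagonal layers on $O(P^2s)$ qubits. The replacement is correct on streams of every length.

To prove the theorem, we divide the players into segments $0,\dots,\ell$ and randomize their products as in Kilian (1988). Choose uniform *checkpoints* $v_1,\dots,v_\ell\in G$, and set $v_0=v_{\ell+1}=e$. Designate one segment $h$ as the *hole*, and assign the segment products
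$$y_h=v_{h+1}^{-1}\,x\,v_h,\qquad y_j=v_{j+1}^{-1}v_j\quad(j\ne h).\tag{2}$$
These are uniform subject to $y_\ell\cdots y_0=x$. A simulator holding the checkpoints can run every segment except the hole without knowing $x$.

Replacing $v_h$ by $xv_h$ preserves all the products and moves the hole to $h-1$. This move is the regular representation of $G$, whose width is in general too large. Theorem 1 lets us restrict it to a small subrepresentation.

> **Lemma 4.** With $C,\varepsilon,k$ as in Theorem 2, suppose that the players form at least two segments of $3k^3+1$ consecutive players each. Suppose also that the protocol can be scheduled in phases $0,\dots,P$, with $P\le2C+1$, such that segment $h_p$ is idle in phase $p$ and $|h_p-h_{p-1}|=1$. Qubits entering or leaving a segment may wait in a buffer.
>
> Then a two-way layered algorithm of depth $P$ and width $O(C+\log k)$ $\varepsilon$-simulates the protocol. Layer $p$ is inverted only if $h_p>h_{p-1}$.

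We prove the lemma in Appendix B.5 and deduce Theorem 2 in Appendix B.6.

## 5 A Lifting Gadget from Any Non-Abelian Group

### 5.1 The Gadget

Fix a finite group $H$ and an element $a\ne e$. For a partial function or relation $f$ on $\{0,1\}^n$, let $f^{H,a}$ be the following problem over $H^n$. The product is promised to equal $(a^{b_1},\dots,a^{b_n})$, and the task is to solve $f$ on $b$.

Suppose first that $a$ lies outside the commutator subgroup $[H,H]$. Some one-dimensional representation then sends $a$ to a root of unity of order $r\ge2$. A constant-size message therefore decides whether $r$ divides $\sum_ib_i$, although this needs $\Omega(n)$ quantum queries (Beals et al., 2001). So the gadget cannot lift. This is the only obstruction.

> **Theorem 3.** Let $e\ne a\in[H,H]$, fix $\varepsilon\in(0,1)$, and let $k$ be as in Theorem 2.
>
> **(a)** A $P$-pass, space-$s$ protocol for $f^{H,a}$ with error $\delta$ and $T\ge4(P+1)k^3$ yields a query algorithm for $f$ with error $\delta+\varepsilon$. It has $2P$ rounds of $O(Ps)$ queries. If $a^2=e$, then $P$ rounds suffice.
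>
> **(b)** Any ring protocol for $f^{H,a}$ with error $\delta$, load $C$ and $T\ge8k^3$ gives $Q_{\delta+\varepsilon}(f)=O(C^2)$.
>
> **(c)** Conversely, $P$ rounds of $m$ queries yield an $O(P)$-pass protocol with space $O(m\log(n+1))$ and the same error. If $a^2=e$, then $P$ passes suffice.

See Appendix B.7.

**Example 2.** The smallest gadget is $S_3$ with $a=(123)$. For $A_4$ with $a=(12)(34)$, the numbers of passes and rounds agree in both directions.

### 5.2 Consequences

Let $f$ be a non-constant partial Boolean function, and let $T\ge c'n^{3/2}$ for a sufficiently large constant $c'$. The least load $C$ of a bounded-error protocol for $f^{H,a}$ satisfies
$$\Omega\big(\sqrt{Q(f)}\big)\le C\le O\big(Q(f)\log(n+1)\big).\tag{3}$$
If $C\ge\sqrt n$, the lower bound follows from $Q(f)\le n$. Otherwise Theorem 3(b) applies.

This goes beyond rank methods. Ambainis and Belovs (2023) construct partial Boolean functions with $Q(f)=n^{\Omega(1)}$ that agree on their domain with a polynomial of degree $\mathrm{polylog}\,n$, bounded on the cube. By (3), the lifted problem needs load $n^{\Omega(1)}$.

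Now divide the parties into two teams, with $m$ links between the teams. Each monomial depends on one team only through the products of its $O(m)$ arcs, in $\mathrm{polylog}\,n$ coordinates. The resulting two-party matrix has a bounded completion of log-rank $m\,\mathrm{polylog}\,n$, while the teams may exchange $mC$ qubits. Approximate rank across any such division therefore certifies only polylogarithmic load.

## 6 Discussion

The simulation preserves the number of passes, but its width is $O(Ps)$ where one might hope for $O(s)$. Each layer acts on Fourier support accumulated during all earlier passes. This is also the source of the square root in (3), and we do not know whether the loss is necessary.

Some condition on $T$ is necessary for our gadget. With two players, lifted OR becomes an equality test of load $O(\log n)$, although $Q(\mathrm{OR})=\Theta(\sqrt n)$. Our proof spends fresh players on every peeling step, so it gives no two-party lifting theorem.

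The results assume a finite group and no prior entanglement. They do not bound the time needed to construct or apply the unitaries between layers.

## 7 Conclusion

On polynomially long sequences over a finite group, every $P$-pass quantum algorithm can be replaced by $P$ applications of small representations. For Abelian groups these are diagonal recurrences. For inputs encoded in a commutator subgroup they are rounds of queries, so every quantum query lower bound gives a lower bound for interactive quantum communication on a ring.

## References

- Y. Ai, W. Hu, Y. Li, D. Woodruff. New characterizations in turnstile streams with applications. CCC, 2016.
- A. Ambainis, A. Belovs. An exponential separation between quantum query complexity and the polynomial degree. CCC, 2023.
- A. Anshu, S. Ben-David, S. Kundu. On query-to-communication lifting for adversary bounds. CCC, 2021.
- R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. J. ACM, 2001.
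- A. Bluhm, Á. Capel. A strengthened data processing inequality for the Belavkin–Staszewski relative entropy. Rev. Math. Phys., 2020.
- H. Buhrman, R. Cleve, A. Wigderson. Quantum vs. classical communication and computation. STOC, 1998.
- E. Carlen, A. Vershynina. Recovery map stability for the data processing inequality. J. Phys. A, 2020.
- M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
- Y. Hamoudi, F. Magniez. Quantum Chebyshev's inequality and applications. ICALP, 2019.
- K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC, 2019.
- C. Jiang, Y. Liu, H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.
- J. Kallaugher, O. Parekh, N. Voronova. How to design a quantum streaming algorithm without knowing anything about quantum computing. arXiv:2410.18922, 2024.
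- J. Kilian. Founding cryptography on oblivious transfer. STOC, 1988.
- I. Kremer. Quantum communication. Master's thesis, Hebrew University, 1995.
- J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC, 2015.
- Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.
- R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. Combinatorica, 1999.
- M. Shakerinava, B. Khavari, S. Ravanbakhsh, S. Chandar. The expressive limits of diagonal SSMs for state-tracking. ICLR, 2026. arXiv:2603.01959.
- A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.
- A. Yao. Quantum circuit complexity. FOCS, 1993.
- H. Zhao et al. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639, 2026.

## A Background: Fourier Analysis on Finite Groups

The functions $\sqrt{d_\pi}\,\pi(y)_{ij}$ form an orthonormal basis of the scalar functions on $G$. For a vector-valued function $F$, put $\widehat F(\pi)=\mathbb E_y\overline{\pi(y)}\otimes F(y)$, using the Frobenius norm on the first factor. Parseval's identity and Cauchy–Schwarz give
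$$\|F_S\|_2^2=\sum_{\pi\in S}d_\pi\|\widehat F(\pi)\|^2,\qquad\|F_S(y)\|\le(\dim S)\,\|F\|_2.\tag{4}$$

The $S$-functions are closed under left and right translation, and under fixed linear maps on their values. For any representation $\tau$, the span of its matrix coefficients is invariant under the regular representation $|v\rangle\mapsto|xv\rangle$. The distinct irreducible constituents of this action have total dimension at most $\dim\tau$.

## B Proofs

### B.1 Proof of Lemma 1

Write $\sigma=\sigma_{t-1}$ and $\sigma'=\sigma_t$, and omit the index $t$. Averaging (1) gives $\sigma'=\mathbb E_z\Phi_z(\sigma)$. Hence each $\Phi_z$ sends operators on the support of $\sigma$ to operators on the support of $\sigma'$.

Let $E_{ij}$ be the matrix units in an eigenbasis of that first support, with eigenvalues $p_j$. The operators $\sigma^{-1/2}E_{ij}$ form an orthonormal basis of $\mathcal H_{t-1}$. The Hilbert–Schmidt norm of $\Lambda_z$ therefore satisfies
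$$\|\Lambda_z\|_{\rm HS}^2=\sum_{i,j}p_j\operatorname{tr}\big(\sigma'^{-1}\Phi_z(E_{ij})^\dagger\Phi_z(E_{ij})\big).$$

By complete positivity,
$$\begin{pmatrix}\Phi_z(E_{ii})&\Phi_z(E_{ij})\\\Phi_z(E_{ji})&\Phi_z(E_{jj})\end{pmatrix}\ge0.$$
Since $\Phi_z(E_{ii})\le\kappa I$, a Schur complement gives $\Phi_z(E_{ij})^\dagger\Phi_z(E_{ij})\le\kappa\Phi_z(E_{jj})$. Thus
$$\mathbb E_z\|\Lambda_z\|_{\rm HS}^2\le\kappa d\;\mathbb E_z\operatorname{tr}\big(\sigma'^{-1}\Phi_z(\sigma)\big)\le\kappa d^2.$$
By Parseval's identity for $z\mapsto\Lambda_z$, the left side equals $\sum_\pi d_\pi\|A_\pi\|_{\rm HS}^2$. The operator norm is at most the Hilbert–Schmidt norm. ∎

### B.2 Proof of Lemma 2

We use the resolvent method for stability of data processing (Carlen and Vershynina, 2020; Bluhm and Capel, 2020).

By Stinespring's theorem, after replacing $L$ by its image under a unital $*$-homomorphism, we may write $\Lambda(X)=W^\dagger XW$ for an isometry $W$. Put $L'=W^\dagger LW$ and $\Pi=I-WW^\dagger$. For $\lambda>0$, let
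$$R=(L+\lambda)^{-1},\qquad R'=(L'+\lambda)^{-1},\qquad\Delta=RW-WR'.$$
Expanding the product gives $\Delta^\dagger(L+\lambda)\Delta=\Lambda(R)-R'$.

Since $\varphi_\lambda(L)=I-\lambda R$ and $\Pi W=0$, we have $\Pi\varphi_\lambda(L)W=-\lambda\Pi\Delta$. Consequently,
$$0\le\Lambda(\varphi_\lambda(L)^2)-\Lambda(\varphi_\lambda(L))^2=\lambda^2\Delta^\dagger\Pi\Delta\le\lambda\Delta^\dagger(L+\lambda)\Delta=\lambda\big(\Lambda(R)-R'\big).$$

Integrate over $\lambda$. The term $\Lambda(\varphi_\lambda(L)^2)$ integrates to $\Lambda(L)$. The right side integrates to $\Lambda(L\ln L)-L'\ln L'$, because
$$u\ln u=\int_0^\infty\Big(\frac u{1+\lambda}-1+\frac\lambda{u+\lambda}\Big)d\lambda$$
and the affine terms cancel. ∎

### B.3 Proof of Lemma 3

**The potential.** Consider the algebra of functions from $G$ to operators on the support of $\sigma_t$, with pointwise multiplication. Define
$$\omega_t(F)=\mu^{-1}\mathbb E_y\operatorname{tr}(\sigma_tF(y)),\qquad L_t(y)=\sigma_t^{-1/2}\rho_t(y)\sigma_t^{-1/2},$$
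$$(\Lambda_tF)(y)=\mathbb E_z\Lambda_{t,z}\big(F(z^{-1}y)\big).$$
Then $\omega_t$ is a state and $\omega_t(L_t)=1$. The map $\Lambda_t$ is unital and completely positive, and $L_t=\Lambda_tL_{t-1}$. Since $\mathbb E_z\Phi_{t,z}$ preserves trace, $\omega_t\circ\Lambda_t=\omega_{t-1}$.

Let $\theta_t=\omega_t(L_t\ln L_t)$, which is a Belavkin–Staszewski relative entropy. The inequality $u\ln u\ge u-1$ gives $\theta_t\ge0$. Jensen's inequality, for the spectral distribution of $L_0$ weighted by its value, gives $\theta_0\le\ln\omega_0(L_0^2)$. Since $\rho_0(y)^2\le\kappa\rho_0(y)$,
$$\omega_0(L_0^2)=\mu^{-1}\mathbb E_y\operatorname{tr}\big(\sigma_0^{-1}\rho_0(y)^2\big)\le\kappa d/\mu\le4^k.$$
Hence $\theta_0<3k/2$. Divide the chain into $3k$ windows of length $k$. One of them, from time $i$ to time $j=i+k$, satisfies $\theta_i-\theta_j\le1/2$.

**The factor.** Put $\Lambda=\Lambda_j\cdots\Lambda_{i+1}$ and $D_\lambda=\Lambda(\varphi_\lambda(L_i))$. Define $V(y):L^2((0,\infty);\mathbb C^d)\to\mathbb C^d$ by
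$$V(y)u=\int_0^\infty\sigma_j^{1/2}D_\lambda(y)\,u(\lambda)\,d\lambda.$$
We may restrict the domain to the span of the ranges of the $V(y)^\dagger$, which is finite-dimensional.

Each $D_\lambda$ is self-adjoint, so $VV^\dagger=\sigma_j^{1/2}\big(\int D_\lambda^2\,d\lambda\big)\sigma_j^{1/2}$. By Lemma 2, $\rho_j-VV^\dagger$ is pointwise positive and has mass at most $\mu(\theta_i-\theta_j)\le\mu/2$.

**Contraction.** Let $S$ consist of the $\pi$ for which $\frac1k\sum_{t=i+1}^j\|A_{t,\pi}\|^2>1/2$. Lemma 1 gives $\dim S\le2\kappa d^2$. For $\pi\notin S$, the AM–GM inequality gives $\prod_{t=i+1}^j\|A_{t,\pi}\|^2\le2^{-k}$.

A change of variables shows that $\widehat{\Lambda_tF}(\pi)=A_{t,\pi}\widehat F(\pi)$, where $A_{t,\pi}$ acts on each column. By (4),
$$\|V-V_S\|_2^2\le2^{-k}\int_0^\infty\mathbb E_y\operatorname{tr}\big(\sigma_i\,\varphi_\lambda(L_i(y))^2\big)\,d\lambda=2^{-k}\mu.$$

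**Propagation.** If the next maps of the chain have Kraus operators $M_{z,r}$, form the block row
$$V^+(y)=\big[\,|G|^{-1/2}M_{z,r}V(z^{-1}y)\,\big]_{z,r}.\tag{5}$$
This purifies the image of $VV^\dagger$ under (1). The linear map $V\mapsto V^+$ preserves $\|\cdot\|_2$, by average trace preservation, and it sends $S$-functions to $S$-functions. So it does not increase the distance to the $S$-functions.

Propagate $V$ by (5), and the remainder by (1), to the end of the chain. The remainder stays positive and keeps its mass. ∎

### B.4 Proof of Theorem 1

**Balancing.** Define $Y_N=I$ and $Y_{t-1}=I+\mathbb E_z\Phi_{t,z}^*(Y_t)$, where $*$ denotes the trace adjoint. Boundedness gives $I\le Y_t\le(N+1)d\,I$.

Add one dimension. For a matrix $X$ on $\mathbb C^d\oplus\mathbb C$ with diagonal blocks $X_1,X_2$, set
$$\widetilde\Phi_{t,z}(X)=Y_t^{1/2}\Phi_{t,z}\big(Y_{t-1}^{-1/2}X_1Y_{t-1}^{-1/2}\big)Y_t^{1/2}\ \oplus\ \big(\operatorname{tr}(Y_{t-1}^{-1}X_1)+X_2\big).$$
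These maps are completely positive. Their average preserves trace, by the definition of $Y_{t-1}$. Each multiplies the trace of a positive matrix by at most $(N+1)d^2+1$.

Start from $Y_0^{1/2}\rho_0(y)Y_0^{1/2}\oplus0$. At time $t$, the first block is $Y_t^{1/2}\rho_t(y)Y_t^{1/2}$. Since $\operatorname{tr}\rho_t(y)\le d^2$, this block has trace at most $(N+1)d^3$, and the second block is at most $td^2$. The new chain is therefore $\kappa$-balanced with $\kappa=8k^3d^3$.

**Peeling.** Divide the new chain into $k$ stretches of length $3k^2$. Apply Lemma 3 on the first stretch, then to the remainder on the second stretch, and so on. Each remainder evolves by the same maps and is dominated by the full chain, so it is balanced.

Stop if the remaining mass falls below $\kappa2^{-k}$. Since the initial mass is at most $\kappa$, the final remainder has mass at most $\kappa2^{-k}$ in either case.

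Propagate all the factors and the remainder to time $N$. Concatenate the factors with the square root of the remainder. This gives exact purifications $\widetilde V(y)$. If $S$ is the union of the sets supplied by Lemma 3, then
$$\dim S\le2k\kappa(d+1)^2\le64k^4d^5,$$
$$\|\widetilde V-\widetilde V_S\|_2^2\le2^{-k}(\kappa+\kappa/2+\cdots)+\kappa2^{-k}\le24k^3d^3\,2^{-k}.$$
Finally, delete the row belonging to the extra dimension. Since $Y_N=I$, the result purifies $\rho_N(y)$, and the error does not increase. ∎

### B.5 Proof of Lemma 4

Set $d=4^C$, $N=3k^3$, $K=64k^4d^5$ and $\eta^2=24k^3d^32^{-k}$. For large $c$, we have $k\ge\log(d+1)$.

**A segment gives a bounded chain.** Fix a moment in the schedule and a segment, and number its players $0,\dots,N$. Following Yao (1993) and Kremer (1995), expand every qubit transfer in the computational basis.

Fixing the bit strings $\alpha,\beta$ on the two links of player $t$ leaves a vector $c^t_{\alpha\beta}(z_t)$ in its register, where $z_t$ is its token. We pad strings with zeros to length $C$ and assign the zero vector to unused strings.

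For an interval $J$ of players, let $c^J_{\alpha\beta}$ be the sum of the tensor products of these vectors over all strings on the internal links. Then $\|c^J_{\alpha\beta}\|\le1$. Indeed, this vector arises from a unit vector by applying unitaries, moving qubits within $J$, appending basis qubits and projecting out qubits.

The vectors $\xi_t=\sum_{\alpha,\beta}|\alpha,\beta\rangle\otimes c^{[0,t]}_{\alpha\beta}$ satisfy $\|\xi_t\|^2\le d$. They obey $\xi_t=M_t(z_t)\xi_{t-1}$, where
$$M_t(z)=I\otimes\sum_{\beta,\gamma}|\gamma\rangle\langle\beta|\otimes c^t_{\beta\gamma}(z).$$
A product of consecutive $M_t$ has the same form with $c^J$ in place of $c^t$. Its squared operator norm is therefore at most $4^C=d$. Tracing out the players' registers from $|\xi_0\rangle\langle\xi_0|$ and from $M_t(z)XM_t(z)^\dagger$ defines a bounded chain of dimension $d$.

Now give the segment a register holding $z_1,\dots,z_N$ in uniform superposition, and set $z_0=(z_N\cdots z_1)^{-1}y$. The resulting vector
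$$\xi(y)=|G|^{-N/2}\sum_{z_1,\dots,z_N}\xi_N(z_0,\dots,z_N)\otimes|z_1,\dots,z_N\rangle$$
purifies $\rho_N(y)$.

Purifications of the same matrix are unitarily equivalent after adding ancillas. So some unitary $\Gamma(y)$, acting only on the segment's registers, takes $\xi(y)$ to the vector $V(y)$ of Theorem 1. We call applying $\Gamma(y)$ *packing* the segment. It gives
$$\|V(y)\|\le\sqrt d,\qquad\dim S\le K,\qquad\|V-V_S\|_2\le\eta.\tag{6}$$
A segment that has not yet acted has constant $\xi(y)$. It already satisfies (6), with $S$ containing only the trivial representation.

**An exact simulation.** Prepare all checkpoints and all registers $z_1,\dots,z_N$ in uniform superposition. Interpret the checkpoints by (2), with hole $h_0$.

In phase $p$, execute the protocol's steps controlled on these registers. The hole $h_p$ is idle, so these operations do not depend on $x$. Between phases $p-1$ and $p$, put $j=\max(h_{p-1},h_p)$ and do the following.

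1. Pack segment $h_p$, computing its product from the checkpoints.
2. Apply $|v_j\rangle\mapsto|xv_j\rangle$ if the hole moves down, and the inverse if it moves up.
3. Unpack segment $h_{p-1}$, whose product is now computable from the checkpoints.

Step 2 preserves every segment product, and a segment remains idle while packed. The referee's final state is therefore exactly its state in the protocol on a uniformly random sequence with product $x$. Only step 2 depends on $x$.

**Restricting the representation.** At step 2, both segments $j$ and $j-1$ are packed. Let their data in (6) be $V,S$ and $V',S'$. Fix $x$ and all checkpoints except $v=v_j$. By (2), the two products have the form $gv$ and $v^{-1}g'$ for fixed $g,g'$. No other segment product depends on $v$.

Expand the transfers on the boundaries of these two segments. The state accompanying $|v\rangle$ is then $B(V(gv),V'(v^{-1}g'))$, where
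$$B(u,u')=\sum_{i,i'=1}^d\langle i|u\rangle\otimes\langle i'|u'\rangle\otimes r_{ii'}.$$
Here $i,i'$ range over the boundary strings. The vector $r_{ii'}$ describes all other parties and the buffers. It is independent of $v$, and it has norm at most one for the same reason as $c^J$. Cauchy–Schwarz gives $\|B(u,u')\|\le d\,\|u\|\,\|u'\|$.

Suppressing the arguments, we have
$$B(V,V')-B(V_S,V'_{S'})=B(V-V_S,V')+B(V_S,V'-V'_{S'}).$$
Both $gv$ and $v^{-1}g'$ are uniform when $v$ is uniform. By (4) and (6), the root mean square norm of this difference is at most
$$d\big(\eta\sqrt d+K\sqrt d\,\eta\big)\le2Kd^{3/2}\eta.$$

Let $\mathcal W$ be the span of the matrix coefficients of
$$\tau=\bigoplus_{\pi\in S,\ \pi'\in S'}\pi\otimes\overline{\pi'}.$$
Every coordinate of $v\mapsto B(V_S(gv),V'_{S'}(v^{-1}g'))$ lies in $\mathcal W$. This space does not depend on $x$ or on the other checkpoints. Averaging over those checkpoints shows that the simulator's state is within $2Kd^{3/2}\eta$ of a vector whose register $v_j$ lies in $\mathcal W$.

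Define $R_p$ to be the regular representation on $\mathcal W$ and the trivial representation on $\mathcal W^\perp$. Since $\dim\tau\le K^2$, Appendix A bounds its width by $\log(K^2+1)=O(C+\log k)$.

Replacing step 2 by $R_p(x)^{\pm1}$ changes the exact state by at most $4Kd^{3/2}\eta$. All operations are unitary, so these errors add. The total is at most
$$4(2C+1)Kd^{3/2}\eta=2^{O(C)}k^{O(1)}2^{-k/2},$$
which is at most $\varepsilon$ for a sufficiently large absolute constant $c$. The total variation distance between the outputs is at most the distance between the final unit vectors. ∎

### B.6 Proof of Theorem 2

If there are more players than needed, merge some consecutive players into one. Given its token, the merged player runs them on a uniformly random factorization of that token, held in superposition. This preserves the output distribution to be simulated, the bound on the load and any pass structure.

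**(a)** Use segments $0,\dots,P$ and the following schedule, with the referee acting in its usual order.

- Phase $0$ runs segments $0,\dots,P-1$ of pass $1$.
- For $1\le p<P$, phase $p$ runs segments $P-p+1,\dots,P$ of pass $p$, followed by segments $0,\dots,P-p-1$ of pass $p+1$.
- Phase $P$ runs segments $1,\dots,P$ of pass $P$.

Segment $h_p=P-p$ is idle in phase $p$. The hole always moves down, so Lemma 4 gives $P$ layers with no inverses.

**(b)** Use two segments. Regard segment $0$ as one side, and segment $1$ together with the referee as the other. At most $2C$ qubits travel between the sides.

Let the sides take turns, each running until it finishes or needs a qubit that has not been sent. This only reorders commuting operations, and the original schedule shows that it cannot deadlock. Every turn after the second begins by receiving a qubit, so there are at most $2C+2$ turns. Apply Lemma 4 with the turns as phases.

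**(c)** Embed the space of $R_p$ in $\big(\bigoplus_{\pi\in S_p}\pi\big)\otimes\mathbb C^m$ for a large enough $m$. The referee sends the first factor around the ring. Each player applies $\bigoplus_\pi\pi(g_t)$, which implements $R_p(x)$.

For the streaming bound, the matrices $R_p(g)$ span a space of dimension $\sum_{\pi\in S_p}d_\pi^2\le4^w$. By induction, every state reached during pass $p$ lies in a fixed subspace of dimension at most $4^{pw}$. The algorithm only needs to store a state in this subspace. ∎

### B.7 Proof of Theorem 3

**(a), (b)** Apply Theorem 2 to $G=H^n$. For fixed $\varepsilon$, the layers have width $w=O(C)$.

Each irreducible constituent of a layer has the form $\pi_1\otimes\cdots\otimes\pi_n$ and dimension at most $2^w$. Hence at most $w$ of its factors have dimension greater than one. All other factors are trivial on $a$, because $a\in[H,H]$.

Diagonalize each $\pi_i(a)$. On promised inputs, the layer or its inverse is then diagonal in a basis independent of $b$. Each diagonal entry has the form
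$$\prod_{i\in J}\zeta_i^{\,b_i},\qquad|J|\le w,$$
where $J$ and the roots of unity $\zeta_i$ depend only on the basis vector.

Controlled on that vector, one round reads the bits indexed by $J$. We apply the phase and erase the bits with a second round. If $a^2=e$, then every $\zeta_i$ is $\pm1$, and one round of phase queries suffices. The depth bounds of Theorem 2 now give both claims.

**(c)** This is the simulation of Buhrman, Cleve and Wigderson (1998). For each query, the referee sends the index $i$ together with a register $\mathbb C[H]$. Every player left-multiplies that register by coordinate $i$ of its token, doing nothing if $i=0$. One pass thus multiplies the register by $a^{b_i}$.

If $a^2=e$, the state $(|e\rangle-|a\rangle)/\sqrt2$ acquires the required sign. Otherwise, start from $|e\rangle$, let the referee apply the sign after one pass, and restore the register with $\operatorname{ord}(a)-1$ further passes. The $m$ queries of a round travel together, using $m\lceil\log((n+1)|H|)\rceil$ qubits. ∎
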